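# Can Majority Illusion Be Compressed? Conditional Kernel Lower Bounds Beyond Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a social network is under majority illusion when most of its neighbors hold the opinion of the global minority. Given a network and a fraction $q$, the $q$-Majority Illusion problem asks whether some red–blue labeling puts at least a $q$-fraction of the agents in this position. Schierreich and Schlotter (2026) solve it in $2^{O(k)}n^{O(1)}$ time on networks that are $k$ edge deletions away from a forest or from disjoint cliques. This gives kernels of size $2^{O(k)}$.

We show that neither parameter admits a polynomial kernel unless $\mathsf{coNP}\subseteq\mathsf{AM}$. Under the Arthur–Merlin version of the Exponential Time Hypothesis, neither admits a kernel of size $2^{o(k)}$. For the edge distance to cliques, we also prove that the standard method cannot give these bounds: no NP-hard language OR- or AND-cross-composes into the problem unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Finally, assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, we determine which of the eight tractable parameters in their overview allow a polynomial compression.

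## 1 Introduction

People estimate public opinion from their acquaintances, and the estimate can be wrong for everyone at once. Take four red agents who all know each other, and attach five blue leaves, at least one to each red agent. Blue is the majority, yet every agent sees more red than blue. Lerman, Yan, and Wu (2016) named this effect *majority illusion*.

Grandi et al. (2025) proved that it is NP-complete to decide whether a network allows an illusion for a given fraction of its agents. Schierreich and Schlotter (2026) then mapped the parameterized complexity of this question. Small *edge* distance to a forest or to disjoint cliques gives a single-exponential algorithm, whereas the corresponding *vertex* distances give W[1]-hardness.

In both of their edge-distance algorithms, the labels at the ends of the exceptional edges are guessed, and the rest is handled by dynamic programming with one global counter. Almost all of the network is thus easy, and one may hope to remove that part by preprocessing. This leads to our question: *How far can a tractable network be shrunk in polynomial time?*

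### Our Contribution

Table 1 summarizes the results. As in the reductions of Schierreich and Schlotter, $q$ is part of the input unless stated otherwise.

| Parameter $k$ | Polynomial compression | Further results |
|---|---|---|
| cdn | No, unless $\mathsf{coNP}\subseteq\mathsf{AM}$ (Thm. 2) | No size $2^{o(k)}$ under AM-ETH (Thm. 2); no composition unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ (Thm. 3) |
| fes | No, unless $\mathsf{coNP}\subseteq\mathsf{AM}$ (Thm. 4) | No size $2^{o(k)}$ under AM-ETH (Thm. 4); has an OR-composition (Thm. 5) |
| vc, 3pvc, vi, dcq | No, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ (Thm. 6) | No $2^{o(k\log k)}n^{O(1)}$ algorithm under ETH (Thm. 6) |
| nd, mln | Yes (Thm. 7) | |

*Table 1: The eight FPT parameters in Figure 2 of Schierreich and Schlotter (2026). Section 2 defines the parameters and hypotheses.*

We begin with the cluster edge deletion number (cdn) and the feedback edge set number (fes). A $2^{O(k)}n^{O(1)}$ algorithm gives a trivial kernel: solve the instance if $n\ge 2^k$, and otherwise keep it. Under AM-ETH, we show that this rule is optimal for both parameters, up to the constant in the exponent. For fes, this holds even on bipartite networks of maximum degree three.

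The case of cdn is of interest beyond social networks. Polynomial kernels are usually excluded by composing many instances of an NP-hard problem into one, assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Under this same assumption, our problem has *neither a polynomial kernel nor a composition*. We know of no earlier natural problem for which both statements have been proved.

Both statements come from the counter. The components that are cliques act as a long table, of which the rest of the network reads one entry. One entry is too little for a composition, but we show that it is enough to prevent compression.

We then complete the classification for the six remaining parameters.

### Related Work

Venema-Los, Christoff, and Grossi (2025) study which graphs allow illusions. Dippel et al. (2025) and Fioravantes and Mc Inerney (2026), among others, study how to eliminate them. We know of no previous work on kernels for detection.

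The composition method is due to Bodlaender et al. (2009) and Bodlaender, Jansen, and Kratsch (2014). It rests on theorems of Fortnow and Santhanam (2011) and Drucker (2015). A recent preprint (arXiv:2612.25558) uses collisions of the compression map to weaken its assumption to $\mathsf{NP}\ne\mathsf{coNP}$.

Closest to our lower-bound argument are two preprints that use reductions reading from a table. One combines them with isolation to exclude compressions of Feedback Vertex Set to $o(k^2\log k)$ bits (arXiv:2612.39206). The other applies them to edge modification problems (arXiv:2612.50795).

The argument in Section 3 belongs to this family, and we do not claim its ingredients. Collisions of compression maps were already used by Harnik and Naor (2010), and short fingerprints of an isolated witness by Sivakumar (1999). Pruning a self-reduction tree is classical (Fortune 1979). The version we need reads a single table bit and keeps the parameter linear.

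The proof of Theorem 3 adapts the covering arguments of Fortnow and Santhanam (2011), Dell and van Melkebeek (2014), and Dell (2016). Drucker, Nederlof, and Santhanam (2016) relate AND-compositions to algorithms with small success probability.

## 2 Preliminaries

A social network is a graph $G$ on a set $N$ of $n$ agents. A *labeling* makes each agent red or blue. For $A\subseteq N$, let $r(A)$ be the number of red agents in $A$, and let $\sigma(A)=2r(A)-|A|$ be the *surplus* of $A$. An agent is *misled* if its neighborhood has positive surplus. We write $\mu(A)$ for the number of misled agents in $A$.

A labeling is *admissible* if $\sigma(N)<0$. An instance $(N,G,q)$ of $q$-Majority Illusion is a yes-instance if some admissible labeling has $\mu(N)\ge Q$, where $Q=\lceil qn\rceil$. We specify instances by giving $Q$.

### Structural Graph Parameters

The parameters $\operatorname{fes}(G)$ and $\operatorname{cdn}(G)$ are the least numbers of edges whose deletion leaves a forest and a disjoint union of cliques, respectively.

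The parameters $\operatorname{vc}(G)$, $\operatorname{3pvc}(G)$, and $\operatorname{dcq}(G)$ are the least numbers of vertices whose deletion leaves no edge, no three-vertex path, and a single clique, respectively. The vertex integrity $\operatorname{vi}(G)$ is the minimum, over vertex sets $S$, of $|S|$ plus the largest component size of $G-S$. Both 3pvc and vi are at most $\operatorname{vc}+1$.

Two agents are *twins* if they have the same neighbors apart from each other, and $\operatorname{nd}(G)$ is the number of twin classes. For connected $G$, $\operatorname{mln}(G)$ is the largest number of leaves of a spanning tree.

Each instance comes with an integer $k\ge1$ that is promised to bound the parameter. The results are unchanged if a deletion set is supplied too.

### Kernels and Compositions

A *compression of size $L$*, for nondecreasing $L$, is a deterministic polynomial-time many-one reduction to an arbitrary language whose output has at most $L(k)$ bits. A *kernel* is a compression to the problem itself.

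A *polynomial equivalence relation* is decidable in polynomial time and splits the strings of length at most $s$ into $\operatorname{poly}(s)$ classes. An *OR-composition* of a language $\Lambda$ maps $t$ equivalent strings of length at most $s$, in polynomial time, to one instance with parameter at most $\operatorname{poly}(s)\,t^{1/3}$. The output is a yes-instance exactly when some input lies in $\Lambda$. For an *AND-composition*, it is a yes-instance exactly when all inputs do.

*Cross-compositions* are the special case with parameter $\operatorname{poly}(s+\log t)$.

### Hypotheses and Hashing

Since $\mathsf{AM}\subseteq\mathsf{NP/poly}$, the assumption $\mathsf{coNP}\not\subseteq\mathsf{AM}$ follows from the usual $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.

The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $v$ variables cannot be solved in $O(2^{\delta v})$ time. The stronger *AM-ETH* says that, for some $\delta>0$, no Arthur–Merlin protocol proves unsatisfiability of such formulas in $O(2^{\delta v})$ time. See Carmosino et al. (2016) for hypotheses of this kind. The protocol of Williams (2016) takes about $2^{v/2}$ time and does not contradict it.

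Circuits have fan-in two, and their size counts inputs and outputs. We use three known facts.

- **Hashing** (Ishai et al. 2008). There are pairwise independent families of maps $\{0,1\}^m\to\{0,1\}^b$ whose members have circuits of size $O(m+b)$. Such a circuit can be sampled in polynomial time.
- **Isolation** (Valiant and Vazirani 1986). If $2^{j-2}\le|Y|\le2^{j-1}$ and $g$ is a pairwise independent hash to $j$ bits, then with probability at least $1/8$ exactly one $y\in Y$ has $g(y)=0^j$.
- **Sparsification** (Impagliazzo, Paturi, and Zane 2001). For each $\delta>0$, a 3-CNF formula on $v$ variables can be written, in $2^{\delta v}v^{O(1)}$ time, as a disjunction of at most $2^{\delta v}$ such formulas of size $O_\delta(v)$.

## 3 Bounded Number of Conflicts

Both edge-distance lower bounds start from an auxiliary problem.

**Definition 1.** An instance of *Subset Sum with Conflicts* (SSC) consists of items $1,\dots,p$, nonnegative integer weights $w_i$, a target $\tau$, a cardinality $\ell\in[p]$, and $k$ pairs of items called *conflicts*. All numbers are in unary. A solution is a set $S$ of $\ell$ items with $w(S)=\tau$ that contains no conflict. The parameter is $k$.

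Call an instance *$\Gamma$-normal* if the weights and the target are positive multiples of $\Gamma$, and $w(S)=\tau$ implies $|S|=\ell$. To make an instance $\Gamma$-normal, add $Z=w([p])+\tau+1$ to each weight, add $\ell Z$ to the target, and multiply all of them by $\Gamma$. This preserves the solutions.

We first show that SSC can read one bit of a table, with a number of conflicts that does not depend on the table's contents.

**Lemma 1.** *Let $\psi:\{0,1\}^m\to\{0,1\}$ and $h:\{0,1\}^m\to\{0,1\}^b$ be circuits of total size $s$, and let $T\subseteq\{0,1\}^b$. In $\operatorname{poly}(s,2^b)$ time we can construct an SSC instance $J(\psi,h,T)$ with $O(s)$ conflicts that has a solution exactly when some $y$ satisfies $\psi(y)=1$ and $h(y)\in T$.*

*Proof.* Introducing a variable for each gate gives a 3-CNF formula of size $O(s)$ with distinguished variables $z_0,\dots,z_{b-1}$. In its satisfying assignments, $z$ takes exactly the values $h(y)$ with $\psi(y)=1$.

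Create a *formula item* for each literal and for each occurrence of a literal in a clause. Put a conflict between opposite literals, between any two occurrences in one clause, and between each occurrence and its opposite literal. Let $\nu$ be the number of variables plus the number of clauses. A conflict-free set of $\nu$ formula items selects one literal per variable and one true occurrence per clause. The assignments selected in this way are exactly the satisfying ones.

Identify $\{0,1\}^b$ with $\{0,\dots,2^b-1\}$. Give the literal $z_i$ weight $2^i$, and give all other formula items weight zero. Set $\tau=2^{b+1}$ and $\ell=\nu+1$. For each $j\in T$, add a *table item* of weight $\tau-j$ with no conflicts.

The formula items weigh less than $\tau$ in total, and any two table items weigh more than $\tau$. So a solution consists of one table item $j$ and $\nu$ formula items of total weight $j$. These describe a satisfying assignment with $z=j$. Conversely, every satisfying assignment with $z\in T$ gives a solution. ∎

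**Theorem 1.** *SSC has no polynomial compression unless $\mathsf{coNP}\subseteq\mathsf{AM}$. It has no compression of size $2^{o(k)}$ unless AM-ETH fails.*

*Proof.* Let $\Phi$ be a compression of size $L$. We first build refutations that are sound for circuits with one satisfying input.

**Claim 1.** *There are a constant $c$ and a nondeterministic algorithm with the following properties. Given a circuit $\psi$ of size $s$ and a positive integer $\lambda\ge L(cs)$, the algorithm runs in $\operatorname{poly}(s,\lambda)$ time. It has an accepting run if $\psi$ is unsatisfiable, and none if $\psi$ has exactly one satisfying input.*

*Proof.* Let $\psi$ have $m$ inputs. If $\lambda\ge2^m$, try all assignments. Otherwise put $b=2\lceil\log_2(\lambda+1)\rceil$, so that $b\le2m$ and $2^b=O(\lambda^2)$.

Hash circuits with at most $m$ inputs and $b$ outputs have size at most $c_0s$, for an absolute constant $c_0$. Choose $c$ so that Lemma 1 yields at most $cs$ conflicts whenever $h$ has size at most $c_0s$.

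The algorithm keeps a set $U$ of binary strings of a common length $i$. Initially $U$ contains only the empty string. It repeats the following steps.

1. If $|U|\le\lambda$ and $i<m$, replace each string by its two one-bit extensions and increase $i$.
2. If $|U|>\lambda$, take any $U'\subseteq U$ of size $\lambda+1$. Guess distinct sets $A,A'\subseteq U'$ and a circuit $h$ of size at most $c_0s$ that has $b$ outputs and reads only the first $i$ inputs. Check that $h$ is injective on $U'$ and that
$$\Phi\big(J(\psi,h,h(A))\big)=\Phi\big(J(\psi,h,h(A'))\big).\tag{1}$$
Reject if a check fails. Otherwise delete the symmetric difference of $A$ and $A'$ from $U$.
3. If $|U|\le\lambda$ and $i=m$, stop. Accept exactly when no member of $U$ satisfies $\psi$.

We always have $|U|\le2\lambda$. Hence Step 2 occurs at most $\lambda$ times for each $i$, which gives the running time.

Valid guesses always exist in Step 2. A random hash fails to be injective on $U'$ with probability at most $\binom{\lambda+1}{2}2^{-b}<1$. Moreover, $U'$ has $2^{\lambda+1}$ subsets, while fewer than $2^{\lambda+1}$ strings have length at most $\lambda$. So two subsets satisfy (1). It follows that an unsatisfiable circuit has an accepting run.

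Now let $y$ be the only satisfying input. Suppose that its prefix is deleted in Step 2, say as a member of $A\setminus A'$. By injectivity, $h(y)\in h(A)\setminus h(A')$. Then the first instance in (1) has a solution and the second has none, so their compressions differ, a contradiction. Thus $y$ reaches Step 3, and the algorithm rejects. ◀

*The Protocol.* Let $\psi$ have size $s$ and $m$ inputs. For each $j\in\{2,\dots,m+1\}$, Arthur samples nine independent hashes $g$ to $j$ bits and forms the circuits $\psi(y)\wedge[g(y)=0^j]$. Each has size $O(s)$. Merlin must supply an accepting run of Claim 1 for every one of them.

If $\psi$ is unsatisfiable, he can always do so. Otherwise, with probability at least $1-(7/8)^9>2/3$, one of the circuits has exactly one satisfying input, and he cannot.

*Running Time.* If $L$ is polynomial, so is the protocol, and $\mathsf{coNP}\subseteq\mathsf{AM}$.

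If $L(k)=2^{o(k)}$, then for every $\varepsilon>0$ and all large $s$ we may take $\lambda=2^{\lceil\varepsilon s\rceil}$. The protocol then takes $2^{O(\varepsilon s)}s^{O(1)}$ time, with hidden constants independent of $\varepsilon$. Given $\delta>0$, sparsify a 3-CNF formula and run the protocol on all resulting formulas in parallel. For sufficiently small $\varepsilon$, this takes $2^{2\delta v}v^{O(1)}$ time. Since $\delta$ is arbitrary, AM-ETH fails. ∎

## 4 Bounded Cluster Edge Deletion Number

An isolated clique of even size needs surplus two to mislead all its members. Making it entirely blue saves red agents, but then none of its members is misled. We use this choice to represent an item.

**Theorem 2.** *Parameterized by $\operatorname{cdn}(G)$, $q$-Majority Illusion has no polynomial compression unless $\mathsf{coNP}\subseteq\mathsf{AM}$, and no compression of size $2^{o(k)}$ unless AM-ETH fails.*

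*Proof.* We reduce SSC with $k$ conflicts, in polynomial time, to an instance with $\operatorname{cdn}(G)\le5k$. Theorem 1 then gives the result.

*Construction.* Make the SSC instance $\Gamma$-normal for $\Gamma=2p+6k+4$. The network has three kinds of parts.

- For each item $i$, create a clique $K_i$ of size $w_i$.
- Create $P=\tau/2-(p-\ell)-1$ isolated *padding cliques* of size $2\tau+2$. Note that $P>0$.
- For each conflict $\{i,j\}$, create a triangle with a leaf at each corner. Join one corner, the *checker*, to one agent of $K_i$ and one agent of $K_j$. These two agents are its *ports*.

Since $w_i>k$, we can choose all ports distinct. Set $Q=n-\tau$, and note that $n$ is even. Deleting the three leaf edges and two port edges of each conflict leaves disjoint cliques.

*Correctness.* Suppose that $S$ is a solution. Make $K_i$ entirely blue for $i\in S$. Give every other item clique and every padding clique surplus two, with all its ports red. Make the triangles red and their leaves blue. Then
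$$\sigma(N)=2P+2(p-\ell)-\tau=-2.\tag{2}$$
Each checker has a red port, and hence at least three red neighbors out of five. The other gadget agents and all members of cliques with surplus two are misled as well. Thus $\mu(N)\ge n-\tau$.

Conversely, take an admissible labeling in which at most $\tau$ agents are not misled. Let $K$ be an item clique or a padding clique. Its surplus is even, and each member has at most one neighbor outside $K$. Therefore:

- if $\sigma(K)\le-2$, no member of $K$ is misled;
- if $\sigma(K)=0$, none of its $|K|/2$ red members is misled.

In particular, every padding clique has surplus at least two. Put $S=\{i:\sigma(K_i)\le-2\}$, so that $w(S)\le\tau$. We also have
$$-2\ge\sigma(N)\ge2P-w(S)-6k,$$
which gives $w(S)\ge\tau-2(p-\ell)-6k>\tau-\Gamma$. By normality, $w(S)=\tau$ and $|S|=\ell$.

The cliques indexed by $S$ already contain $\tau$ agents who are not misled, so everyone else is misled. Hence every other item clique has surplus at least two. Every triangle is red, because its leaves are misled, so each conflict gadget has nonnegative surplus.

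These bounds add up to the value in (2). As $\sigma(N)\le-2$, all of them are tight. Thus $K_i$ is entirely blue for $i\in S$, and all leaves are blue. If $S$ contained a conflict, its checker would have three blue neighbors out of five, a contradiction. So $S$ is a solution. ∎

We next show that the table structure used above is present in every instance.

**Lemma 2.** *There are a language $\Pi\in\mathsf{NP}$ and a polynomial-time algorithm as follows. Given an instance with $\operatorname{cdn}(G)\le k$, the algorithm outputs a string $\kappa$ of $O(k^2+k\log n)$ bits and a set $T\subseteq\{0,\dots,n\}^2$ with $1\le|T|\le n$. The input is a yes-instance exactly when $(\kappa,a)\in\Pi$ for some $a\in T$.*

*Proof.* The *code* of a graph lists the sizes of its twin classes in binary, together with the adjacency within and between the classes. Let $\Pi$ contain $(\kappa,(u,v))$ if the graph with code $\kappa$ has a labeling with at most $u$ red agents and at least $v$ misled agents. The numbers of red agents in the classes form a certificate, so $\Pi\in\mathsf{NP}$.

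Let $H$ be the union of the components of $G$ that are not cliques, and let $\kappa$ be its code. Consider a set $F$ of at most $k$ edges whose deletion leaves disjoint cliques. Each of these cliques that lies in $H$ contains an endpoint of $F$, and its members that are not endpoints are twins. Hence $H$ has at most $4k$ twin classes, which bounds $|\kappa|$.

Put $R=\lfloor(n-1)/2\rfloor$. For $0\le u\le R$, let $g(u)$ be the largest number of agents that can be misled in $G-H$ with at most $u$ red agents. In an isolated clique only the number of red agents matters, so a knapsack-type dynamic program computes $g$. Output
$$T=\{(R-u,\ \max\{0,Q-g(u)\}):0\le u\le R\}.\qquad∎$$

We call $\kappa$ the *core* and the strings $(\kappa,a)$ with $a\in T$ the *queries*. If $n\ge2^k$, the algorithm of Schierreich and Schlotter runs in polynomial time. Otherwise each query has $O(k^2)$ bits. By NP-completeness, the problem therefore has a polynomial Turing kernel.

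**Theorem 3.** *Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, no NP-hard language has an OR-composition or an AND-composition into $q$-Majority Illusion parameterized by $\operatorname{cdn}(G)$.*

*Proof.* Suppose that $\Lambda$ has such a composition. Fix $s\ge2$, and let $X$ be the set of strings of length $s$ in one equivalence class. We show how to prove membership in $X\setminus\Lambda$ with polynomial advice. There are polynomially many classes, and the advice can name a representative of each. So this places the complement of $\Lambda$ in $\mathsf{NP/poly}$.

Composing at most $t+1$ strings of $X$ gives a network with at most $n=\operatorname{poly}(st)$ agents. Its core and queries have at most $\beta=\operatorname{poly}(s)\,t^{2/3}$ bits. Take $t=s^d$, with the constant $d$ large enough that
$$2^{\beta+2}n\le e^{t/200}.\tag{3}$$

*OR-Compositions.* Let $U\subseteq X\setminus\Lambda$ be nonempty. There are fewer than $2^t$ cores, so at least a $2^{-t}$-fraction of the tuples in $U^t$ have the same core $\kappa$. The set $U'$ of strings occurring in these tuples satisfies $|U'|^t\ge2^{-t}|U|^t$. Thus $|U'|\ge|U|/2$.

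Store $\kappa$ in the advice, together with all $a\in\{0,\dots,n\}^2$ for which $(\kappa,a)\in\Pi$. Repeat with $U\setminus U'$. Starting from $X\setminus\Lambda$, at most $s+1$ rounds exhaust the set.

To prove $x\notin\Lambda$, give a tuple from $X^t$ that contains $x$, whose core is stored, and none of whose queries lies in $\Pi$. The advice makes this checkable. Such a tuple exists exactly when $x\notin\Lambda$.

*AND-Compositions.* We may assume that $X\cap\Lambda$ contains a string $x_0$. For $A\subseteq X$ with $|A|\le t$, compose $x_0$ with the members of $A$ in lexicographic order. Repeat queries until their number is the next power of two, and let $Z(A)$ be a uniformly random one. If $A\subseteq\Lambda$, then $Z(A)\in\Pi$ with probability at least $1/(2n)$. Otherwise this probability is zero.

Let $B\subseteq X\cap\Lambda$ have size $t-1$, and let $x\in X\setminus B$. For a uniformly random $A\subseteq B$, define two vectors indexed by $z\in\Pi$:
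$$\pi^-(z)=\Pr[Z(A)=z],\qquad \pi^+(z)=\Pr[Z(A\cup\{x\})=z].$$
Put $\rho_B=\|\pi^-\|_1\ge1/(2n)$. Say that $B$ *covers* $x$ if $\|\pi^+-\pi^-\|_1\le\rho_B/2$. Note that $\pi^+=0$ when $x\notin\Lambda$.

**Claim 2.** *Every $t$-element set $E\subseteq X\cap\Lambda$ contains a string $x$ that is covered by $E\setminus\{x\}$.*

*Proof.* Let $A\subseteq E$ be uniformly random. For $z\in\Pi$, put $\pi(z)=\Pr[Z(A)=z]$, and let $\rho=\|\pi\|_1\ge1/(2n)$. All sums over $z$ below range over the support of $\pi$. Put $\theta_x(z)=\Pr[x\in A\mid Z(A)=z]$.

Given $Z(A)=z$, each value of $A$ has probability at most $2^{-t}/\pi(z)$. The conditional entropy of $A$ is therefore at least $t\ln2-\ln(1/\pi(z))$. A bit with mean $\theta$ has entropy at most $\ln2-2(\theta-\frac12)^2$. By subadditivity of entropy,
$$2\sum_{x\in E}\big(\theta_x(z)-\tfrac12\big)^2\le\ln\frac1{\pi(z)}.$$
Jensen's inequality and (3) give
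$$\sum_z\frac{\pi(z)}\rho\ln\frac1{\pi(z)}\le\ln\frac{2^{\beta+1}}\rho\le\frac t{200}.$$
Hence some $x\in E$ satisfies $\sum_z\frac{\pi(z)}\rho(\theta_x(z)-\frac12)^2\le\frac1{400}$.

For $B=E\setminus\{x\}$ we have $\pi^+=2\theta_x\pi$ and $\pi^-=2(1-\theta_x)\pi$. By Cauchy–Schwarz,
$$\|\pi^+-\pi^-\|_1=4\sum_z\pi(z)\big|\theta_x(z)-\tfrac12\big|\le\rho/5.$$
Since $\pi=(\pi^++\pi^-)/2$, we also have $\rho_B\ge9\rho/10$. So $B$ covers $x$. ◀

Let $U\subseteq X\cap\Lambda$ have at least $t$ members. By Claim 2 and averaging, some $(t-1)$-element set $B\subseteq U$ covers at least
$$\binom{|U|}t\Big/\binom{|U|}{t-1}=\frac{|U|-t+1}t$$
members of $U\setminus B$. So $B$ contains or covers at least a $1/t$-fraction of $U$. Choosing greedily, we find $O(ts)$ sets $B$ that contain or cover all but fewer than $t$ strings of $X\cap\Lambda$. The advice stores $x_0$, these sets, the leftover strings, and the numbers $\rho_B$, which have polynomial bit length.

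On input $x$, the verifier rejects if $x$ is stored. Otherwise it plays the following game for each stored $B$. It privately picks a random $A\subseteq B$ and tosses a fair coin. It sends $z=Z(A)$ on heads and $z=Z(A\cup\{x\})$ on tails. The prover wins on heads by returning a certificate for $z\in\Pi$, and on tails by returning none. His best winning probability is
$$\frac12+\frac12\sum_{z\in\Pi}\max\{0,\pi^-(z)-\pi^+(z)\}.$$

If $x\notin\Lambda$, this equals $\frac12+\rho_B/2$ for every $B$. If $x\in\Lambda$, it is at most $\frac12+\rho_B/4$ for some $B$. The gap is at least $1/(8n)$.

The verifier repeats each game polynomially many times in parallel and requires a winning fraction of at least $\frac12+3\rho_B/8$. This is a two-message private-coin proof for $x\notin\Lambda$ with polynomial advice. Such proofs can be turned into Arthur–Merlin proofs (Goldwasser and Sipser 1986; Babai and Moran 1988), and $\mathsf{AM/poly}=\mathsf{NP/poly}$. ∎

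Under the same assumption, no problem with a cross-composition from an NP-hard language has a polynomial parameter transformation to ours, since the two maps together would form a cross-composition.

## 5 Bounded Feedback Edge Set

We now represent items by trees. The trees are chosen so that a red agent misleads at most $3/2$ agents on average, and this rate is reached only by an all-or-nothing choice.

**Theorem 4.** *Parameterized by $\operatorname{fes}(G)$, $q$-Majority Illusion has no polynomial compression unless $\mathsf{coNP}\subseteq\mathsf{AM}$, and no compression of size $2^{o(k)}$ unless AM-ETH fails. Both statements hold for bipartite networks of maximum degree three.*

*Proof.* Take a $\Gamma$-normal SSC instance with $\Gamma=4(k+1)$, and put $W=w([p])$. We may assume $\tau\le W$.

*Construction.* For each item $i$, take a tree on $w_i$ vertices in which all degrees are one or three. It has $w_i/2+1\ge k$ leaves. Call its vertices *carriers*. Subdivide each edge once, and attach a pendant agent to each leaf carrier.

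For each conflict $\{i,j\}$, create a *checker* adjacent to a leaf carrier of $i$, a leaf carrier of $j$, and a new *anchor*. Attach two pendant agents to the anchor. Use each leaf carrier for at most one conflict.

Finally, put $M=W/2+2\tau+2k-2$, which is even and positive. Add a *ring*, consisting of a cycle $v_0,\dots,v_{3M-1}$ with a pendant agent at each $v_i$ such that $3\nmid i$. Define
$$R=W-\tau+k+3M,\qquad Q=\frac{3R+3k+M}2 .$$
The network has $n=5W/2+4k+5M=2R+2$ agents. So a labeling is admissible exactly when $r(N)\le R$.

The network is bipartite and has maximum degree three. Outside the ring, it arises from the graph of conflicts by replacing vertices with trees, subdividing edges, and attaching trees. Thus $\operatorname{fes}(G)$ is one more than the feedback edge set number of the graph of conflicts. In particular, it is at most $k+1$.

*Correctness.* We use the following inequality.

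**Claim 3.** *Every labeling satisfies $2\mu(N)\le3r(N)+3k+M$. Equality holds exactly when all checkers are misled and the red set consists of the anchors, the cycle of the ring, and all carriers of some set of items.*

*Proof.* Let $X$ be the set of carriers and anchors, and let $Y$ be the set of the other agents outside the ring. Every edge outside the ring joins $X$ to $Y$. We add four kinds of bounds.

(a) A misled agent of $X$ has at least two red neighbors. Therefore
$$2\mu(X)\le\sum_{y\in Y\text{ red}}\deg(y)\le3r(Y).$$
Equality requires every red agent of $Y$ to be a checker. No agent has two checkers as neighbors, so then $\mu(X)=0$. Hence equality holds exactly when $Y$ is blue.

(b) Suppose that an item has $a$ red carriers, and that $e$ edges of its original tree join carriers of different colors. Let $u$ be the number of its misled subdividing and pendant agents. Charge each red carrier once per incident tree edge and twice for its pendant agent, if it has one. This gives $3a=2u+e$. So $2u\le3a$, with equality exactly when all its carriers have one color.

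(c) For a conflict, let $a\in\{0,1\}$ indicate whether the anchor is red. Let $u$ count the misled agents among the checker and the anchor's two pendant agents. Then $2u\le3a+3$, with equality exactly when the anchor is red and the checker is misled.

(d) In the ring, let $x_i$ indicate whether $v_i$ is red, and let $u$ count the red pendant agents. Put $a_0=\sum_{3\mid i}x_i$ and $a_1=\sum_{3\nmid i}x_i$. A misled cycle agent has two red cycle neighbors or a red pendant agent. With indices modulo $3M$, we get
$$\mu(\text{ring})\le a_1+u+\sum_i x_ix_{i+2}.$$
Bound $2x_ix_{i+2}$ by $2x_i$, by $2x_{i+2}$, or by $x_i+x_{i+2}$, according as $i\equiv0,1,2\pmod 3$. These bounds sum to $4a_0+a_1$. Hence
$$2\mu(\text{ring})\le4a_0+3a_1+2u=3r(\text{ring})+a_0-u\le3r(\text{ring})+M.$$
Equality requires $u=0$ and $x_i=1$ whenever $3\mid i$. Tightness of the first two product bounds then makes the entire cycle red. Conversely, this labeling attains equality.

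Summing (a)–(d) proves the claim. ◀

By Claim 3, an admissible labeling misleads at least $Q$ agents exactly when $r(N)=R$ and equality holds in the claim. For a red set of the form in the claim, let $S$ be the set of items with blue carriers. The condition $r(N)=R$ says that $w(S)=\tau$. The checkers are all misled exactly when $S$ contains no conflict. By normality, the two instances are equivalent, and Theorem 1 applies. ∎

Taking $b=1$ and $T=\{0,1\}$ in Lemma 1 reduces 3-SAT instances of size $s$ to SSC with $O(s)$ conflicts. Together with sparsification, our reductions show that the running times of Schierreich and Schlotter are also optimal.

**Corollary 1.** *Under ETH, $q$-Majority Illusion has no $2^{o(k)}n^{O(1)}$-time algorithm for $k=\operatorname{cdn}(G)$ or for $k=\operatorname{fes}(G)$.*

The two parameters differ in one respect: Theorem 3 has no counterpart for fes.

**Theorem 5.** *Circuit satisfiability OR-cross-composes into $q$-Majority Illusion parameterized by $\operatorname{fes}(G)$.*

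*Proof.* Take $t$ circuits, each encoded by $s$ bits. The Cook–Levin theorem gives a 3-CNF formula of size $\operatorname{poly}(s)$ with distinguished variables $d_1,\dots,d_s$, such that an assignment to $d$ extends to a satisfying assignment exactly when it encodes a satisfiable circuit. Create its formula items and define $\nu$ as in Lemma 1.

For $j\in[t]$ and $i\in[s]$, add an item $(j,i)$. Its only conflict is with the literal of $d_i$ that is false under the $j$-th encoding. For each $j$, also add a *selector* with no conflicts. Use the following vector weights.

| Object | Weight |
|---|---|
| formula item | $(1,0,0,0,0)$ |
| item $(j,i)$ | $(0,1,0,j,j^2)$ |
| selector $j$ | $(0,0,1,s(t-j),s(t^2-j^2))$ |
| target | $(\nu,s,1,st,st^2)$ |

Read the vectors as five-digit integers in a base $\operatorname{poly}(st)$ large enough to prevent carries. Set $\ell=\nu+s+1$.

A solution contains $\nu$ formula items, one selector $j$, and $s$ further items, with first indices $j_1,\dots,j_s$. The last two coordinates give $\sum_a j_a=sj$ and $\sum_a j_a^2=sj^2$. So $\sum_a(j_a-j)^2=0$, and these items are exactly $(j,1),\dots,(j,s)$. Their conflicts force $d$ to encode circuit $j$, which is therefore satisfiable. Conversely, a satisfiable circuit gives a solution of this form.

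The added items lie on no cycle of the graph of conflicts. Hence the construction of Theorem 4 yields $\operatorname{fes}(G)\le\operatorname{poly}(s)$. ∎

## 6 Bounded Vertex Cover or Distance to Clique

We use two known lower bounds for systems $Ax=b$ with $A\in\{0,1\}^{m\times p}$.

- Exact Cover is the case where $x$ is binary and $b$ is the all-ones vector. Parameterized by $m$, it has no polynomial compression unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ (Dom, Lokshtanov, and Saurabh 2014; Hermelin et al. 2015).
- Under ETH, solvability in nonnegative integers cannot be decided in $2^{o(m\log m)}$ time, even if $p$ and $\|b\|_\infty$ are $O(m\log m)$ (Knop, Pilipczuk, and Wrochna 2020).

**Theorem 6.** *Let $k$ be any of vc, 3pvc, vi, and dcq. Then $1$-Majority Illusion has no polynomial compression unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, and no $2^{o(k\log k)}n^{O(1)}$-time algorithm unless ETH fails.*

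*Proof.* We reduce solvability of $Ax=b$ over $\{0,1\}$ to an instance with $k=O(m+\log p)$. This suffices. For Exact Cover, removing repeated columns gives $p\le2^m$. For the second problem, repeating each column $\|b\|_\infty$ times makes the variables binary.

*Construction.* Let $D$ be the least power of two with $D\ge\max\{2,p\}$. Create a set $I$ of $p$ column agents, $p$ spare agents, and agents $u_1,\dots,u_D,v_1,\dots,v_D$. Let $S_i$ be the set of column agents in the support of row $i$. We may assume $0\le b_i\le|S_i|$. Put $\delta_i=2b_i-|S_i|$.

Using a standard doubling device, let $\mathcal F$ consist of:

- the set $\{u_1,v_1\}$;
- for $e=1,2,4,\dots,D/2$, the sets $\{u_{e+1},\dots,u_{2e},v_1,\dots,v_e\}$ and $\{v_{e+1},\dots,v_{2e},u_1,\dots,u_e\}$;
- for each row $i$, the set $S_i$ together with $\delta_i$ of the $v$-agents if $\delta_i\ge0$, and with $-\delta_i$ of the $u$-agents otherwise.

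For each $F\in\mathcal F$, add a pair of *observers*, one adjacent to $F$ and one to $I\setminus F$. Join all observers in a cycle, and attach a leaf to each. Add the nine-agent network from the introduction as a separate component.

Make $I$ a clique for dcq, and leave it independent for the other parameters. Only $O(m+\log p)$ agents lie outside $I$.

*Correctness.* Call a labeling of $I$ *balanced* if $I$ and all members of $\mathcal F$ have surplus zero. In a balanced labeling, induction on $e$ shows that the $u$-agents have one color and the $v$-agents the other. After swapping colors if necessary, the $u$-agents are red. Then $\sigma(S_i)=\delta_i$, that is, $r(S_i)=b_i$. Conversely, a binary solution gives a balanced labeling, with the spare agents offsetting the column agents.

Given a balanced labeling, make the observers and the four-clique red, and all leaves blue. Then $\sigma(N)=-1$, and each observer sees surplus one. Each agent of $I$ sees at least three red observers, and surplus at least $-1$ within $I$. The remaining agents are misled too.

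Conversely, suppose that an admissible labeling misleads everyone. The leaves force the observers and the four-clique to be red. If $a$ of the observers' leaves are red, then $\sigma(N)\ge\sigma(I)+2a-1$, so $\sigma(I)\le-2a$.

Consider a pair of observers with $a'$ red leaves. The surpluses they see sum to $\sigma(I)+2+2a'$, which must be at least two. Thus $a'\ge a$. There are at least two pairs, so $a=0$. The observers now give $\sigma(F)\ge0$ and $\sigma(I\setminus F)\ge0$ for every $F\in\mathcal F$. Since $\sigma(I)\le0$, the labeling of $I$ is balanced. ∎

For vertex cover, this time bound is within a logarithmic factor of optimal in the exponent. After guessing the labels of the cover and which of its agents are misled, a binary program with at most $k+1$ constraints and $0/1$ coefficients remains. An algorithm of Jansen and Schumacher, as stated by Chen et al. (2026), solves such programs in $2^{O(k\log^2k)}n^{O(1)}$ time.

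## 7 Bounded Neighborhood Diversity or Maximum Leaf Number

For the last two parameters, the whole network has a short description.

**Theorem 7.** *$q$-Majority Illusion has a polynomial compression when parameterized by $\operatorname{nd}(G)$, and, on connected networks, when parameterized by $\operatorname{mln}(G)$.*

*Proof.* In both cases we give a $2^{O(k^2)}n^{O(1)}$-time algorithm and an encoding of the instance in $O(k^2\log n)$ bits. The compression solves the instance if $n\ge2^{k^2}$, and otherwise outputs the encoding.

For nd, the encoding is $Q$ together with the code from Lemma 2. For the algorithm, guess for each twin class whether its red agents, and whether its blue agents, are to be counted as misled. Use one integer variable for the number of red agents in each class. The guessed requirements, admissibility, and the threshold $Q$ are then linear constraints. Kannan's (1987) algorithm solves each of these $4^k$ programs in $k^{O(k)}n^{O(1)}$ time.

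A connected graph with maximum leaf number $k$ has $O(k^2)$ branches, that is, maximal paths or cycles whose internal vertices have degree two (Eppstein 2015). Encode $Q$ and the ends and lengths of the branches. Since $\operatorname{fes}(G)=O(k^2)$, the $2^{O(\operatorname{fes}(G))}n^{O(1)}$-time algorithm of Schierreich and Schlotter (2026) is fast enough. ∎

## 8 Conclusions

Under AM-ETH, the edge-distance algorithms of Schierreich and Schlotter already give the best possible kernels, up to the constant in the exponent. Assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, exactly two of their eight tractable parameters, nd and mln, allow a polynomial compression. Under the same assumption, cdn gives a natural problem whose incompressibility cannot be shown by OR- or AND-compositions.

Two questions remain open. Our reductions for cdn and fes choose $q$ according to the instance. Which fixed values of $q$ allow polynomial kernels for these parameters? Also, Theorem 2 relies on randomized isolation. Can a polynomial kernel for cdn be excluded assuming only $\mathsf{NP}\ne\mathsf{coNP}$?
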